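\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\E}{\mathbb{E}}

\title{A Memoryless Proof of the Optimal Robustness-Consistency Trade-off for Ski Rental}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit randomized ski rental with a machine-learned prediction. Wei and Zhang (NeurIPS~'20) proved that robustness $\gamma$ forces consistency $\beta\ge\gamma\log(1+1/(\gamma-1))$, which is best possible. Existing proofs solve a linear program, verify a dual solution, or solve a recurrence for the distribution of the purchase day. We prove the theorem by taking one expectation. When the length of the season is geometric with mean equal to the price of skis, all algorithms have the same expected cost. Bounding that cost by the two guarantees gives $1\le\gamma(1-e^{-\beta/\gamma})$, and this is the theorem. The same argument recovers the bound of Wei and Zhang for each fixed price.
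\end{abstract}

\section{Introduction}

An online algorithm that consults a learned predictor should benefit when the predictor is right and should survive when it is wrong. Following Lykouris and Vassilvitskii~\cite{LV18} and Kumar, Purohit and Svitkina~\cite{KPS18}, these goals are measured by two competitive ratios. The \emph{consistency} is the ratio under a correct prediction, and the \emph{robustness} is the ratio under an arbitrary one.

Ski rental is the basic example in which the two goals conflict. Kumar, Purohit and Svitkina gave a family of randomized algorithms trading one for the other, and the main theorem of Wei and Zhang~\cite{WZ20} says that this family cannot be improved. Their proof takes several pages and constructs an optimal solution of an infinite linear program.

This note shows that the theorem is hardly more difficult than the textbook lower bound of $e/(e-1)$ for ski rental without predictions. It follows from two observations. Write $B$ for the price of skis.
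\begin{enumerate}[(i)]
\item If the season ends each evening with probability $1/B$, then every algorithm pays exactly $B$ in expectation.
\item A shorter season never costs more. So if a very long season is predicted, consistency caps the cost at $\beta B$ for \emph{every} season up to the predicted length.
\end{enumerate}
The first observation is folklore. The second lets us run the textbook argument with the cap $\beta B$ in place of the usual cap $\gamma B$, and the whole trade-off curve comes out.

\subsection{Our results}

\paragraph{Ski rental.}
A season lasts $x$ days. The skier does not know $x$, but receives a prediction $y$ of it in advance. On each morning that she owns no skis, she pays either $1$ to rent for the day or $B$ to buy. We give a new proof of the following theorem. As in~\cite{WZ20}, the price $B$ is part of the input, and the guarantees are required for all prices.

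\begin{theorem}[Randomized Lower Bound for Ski Rental; Wei and Zhang~\cite{WZ20}]\label{thm:main}
If a randomized algorithm for ski rental with a prediction is $\gamma$-robust and $\beta$-consistent, then $\gamma>1$ and
\[
\beta\ge\gamma\log\left(1+\frac1{\gamma-1}\right).
\]
In particular, for $\lambda>0$, robustness at most $1/(1-e^{-\lambda})$ forces $\beta\ge\lambda/(1-e^{-\lambda})$.
\end{theorem}

The complete proof is in Section~\ref{sec:main} and relies on no outside result.

\paragraph{A fixed price.}
Wei and Zhang obtain Theorem~\ref{thm:main} as the limit of an estimate for a fixed price $B$ and the prediction $y=2B-1$. Our proof does not pass through this estimate. To show that nothing has been given up, we recover it in Section~\ref{sec:fixed} by the same method.

\begin{theorem}[Lower Bound for a Fixed Price; cf.\ Appendix A of~\cite{WZ20}]\label{thm:fixed}
Fix $B\ge2$ and $y\ge 2B-1$. If a randomized algorithm is $\gamma$-robust and $\beta$-consistent for this price and this prediction, then $\gamma>1$ and
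\[
\beta\ge\frac{\gamma\log\left(1+\frac1{\gamma-1}\right)}{B\log\left(1+\frac1{B-1}\right)}.
\]
\end{theorem}

The paper~\cite{WZ20} also treats deterministic ski rental and non-clairvoyant scheduling, by separate arguments that we do not revisit.

\subsection{Related work}

We know of three earlier proofs of the randomized trade-off. Wei and Zhang~\cite{WZ20} reduce an infinite linear program to a finite one, shift probability mass to make an initial block of constraints tight, and then compute the resulting distribution and its cost. Along the way they appeal to the solution of the classical problem by Karlin, Manasse, McGeoch and Owicki~\cite{KMMO94}. Concurrently, Bamas, Maggiori and Svensson~\cite[Lemma~3]{BMS20} proved optimality by writing a continuous-time linear program and verifying an explicit dual solution, with exponential weights cut off at $\lambda$. Recently, Lu, Ren and Liu~\cite[Theorem~3]{LRL26} gave a direct proof, phrased for vertex cover on a star. They bound the distribution function of the purchase day by a discrete Gr\"onwall inequality and integrate this bound up to the cutoff $\log(1+1/(\gamma-1))$. They also derive $\gamma\ge e/(e-1)$, in order to show that the cutoff is admissible.

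Our proof is closest to that of~\cite{BMS20}. Averaging over inputs is a form of weak duality, and our geometric weights are a discrete counterpart of their exponential ones. The simplification comes from observation~(ii). It lets one untruncated distribution serve for the entire curve, and for that distribution memorylessness replaces the verification of dual constraints. There is no program to write down, no recurrence to solve, and no need to know the answer in advance: the logarithm first appears when the last inequality is rearranged.

Proving lower bounds with a random input goes back to Yao~\cite{Yao77}. That a memoryless season makes all purchase days equally good (Lemma~\ref{lem:geo}) is a standard route to the bound $e/(e-1)$ of~\cite{KMMO94}, and we claim no credit for it. A recent use of such an equalizing adversary, in a different prediction model, appears in~\cite{CPS26}. Finally, Li, Christianson and Li~\cite{LCL25} and Kim and Fan~\cite{KF26} study the finer question of which purchase distribution is best for each individual prediction.

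\subsection{Preliminaries and notations}

The numbers $x,y\ge1$ and $B\ge2$ are integers, and logarithms are natural. Until the season ends, the skier learns only that it has not yet ended. Hence, once $B$ and $y$ are fixed, a randomized algorithm amounts to a random purchase day $T\in\{1,2,\dots\}\cup\{\infty\}$ whose law does not depend on $x$. Its expected cost is
\[
\ALG(x)=\E\,c(T,x),\qquad\text{where}\qquad
c(t,x)=\begin{cases}x&\text{if }x<t,\\ t-1+B&\text{if }x\ge t.\end{cases}
\]
Each $c(t,x)$ is non-decreasing in $x$, and therefore so is $\ALG(x)$.

The offline optimum is $\min\{x,B\}$. For real $\gamma,\beta\ge 1$, the algorithm is \emph{$\gamma$-robust} if $\ALG(x)\le\gamma\min\{x,B\}$ for all $x$, and \emph{$\beta$-consistent} if $\ALG(y)\le\beta\min\{y,B\}$. Unless stated otherwise, these conditions are imposed for all $B$ and $y$. Throughout, $q=1-1/B$.

\section{Ski Rental}

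The matching algorithm suggests what a lower bound proof should look like, so we recall it first, purely as motivation. For $\lambda\in(0,1)$, the algorithm of~\cite{KPS18} has robustness $1/(1-e^{-\lambda})$ and consistency $\lambda/(1-e^{-\lambda})$ in the limit $B\to\infty$. Given a prediction $y\ge B$, it takes an integer $k\approx\lambda B$ and buys on day $t\le k$ with probability $q^{k-t}/(B(1-q^k))$. Its expected payment on each day $t\le k$ is $B\Pr[T=t]+\Pr[T>t]=1/(1-q^k)$, so
\[
\ALG(x)=\frac{\min\{x,k\}}{1-q^k}.
\]
This cost grows linearly and then stays flat. We will see that the two guarantees place the cost of \emph{any} algorithm under a curve of this shape.

\subsection{Randomized Lower Bound}\label{sec:main}

Let the season end after each day with probability $1/B$, independently of the other days and of the algorithm. Its length $X\in\{1,2,\dots\}$ satisfies $\Pr[X>j]=q^j$ for integers $j\ge0$. Summing these tail probabilities gives
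\begin{equation}\label{eq:geo}
\E X=B\qquad\text{and}\qquad \E\min\{X,k\}=B(1-q^k)\quad\text{for integers }k\ge0.
\end{equation}

\begin{lemma}[Folklore]\label{lem:geo}
For every algorithm and every fixed prediction, $\E\,\ALG(X)=B$.
\end{lemma}

\begin{proof}
Renting forever costs $\E X=B$. Planning to buy on day $t$ changes the cost only when $X\ge t$, where it replaces the remaining rent $X-t+1$ by the price $B$. Conditioned on $X\ge t$, the remaining rent is distributed as $X$, so its mean is also $B$. Thus $\E\,c(t,X)=B$ for every $t$. Now average over $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Give the algorithm the prediction $y=B^2$, and let $k=\lceil\beta B/\gamma\rceil$. For $x\le y$, robustness gives $\ALG(x)\le\gamma x$, while monotonicity and consistency give $\ALG(x)\le\ALG(y)\le\beta B\le\gamma k$. So $\ALG(x)\le\gamma\min\{x,k\}$ for $x\le y$. For $x>y$, robustness gives $\ALG(x)\le\gamma B$. By Lemma~\ref{lem:geo} and~\eqref{eq:geo},
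\[
B=\E\,\ALG(X)\le\gamma\,\E\min\{X,k\}+\gamma B\Pr[X>y]=\gamma B\,(1-q^k+q^y).
\]
Divide by $B$ and let $B\to\infty$. Since $q^B\to1/e$, $k/B\to\beta/\gamma$ and $y/B\to\infty$, we obtain
\[
1\le\gamma\,(1-e^{-\beta/\gamma}).
\]
Hence $\gamma>1$, and rearranging gives $\beta\ge\gamma\log\frac{\gamma}{\gamma-1}$, as claimed.

Finally, an algorithm with robustness at most $1/(1-e^{-\lambda})$ is $\gamma$-robust for $\gamma=1/(1-e^{-\lambda})$. For this $\gamma$ the bound reads $\beta\ge\lambda/(1-e^{-\lambda})$.
\end{proof}

\subsection{Lower Bound for a Fixed Price}\label{sec:fixed}

Above, we made $y$ large so that seasons longer than the prediction could be neglected. When $y$ is only $2B-1$, we handle these seasons by making the skier buy no later than day $B$.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $T$ be the purchase day, let $T'=\min\{T,B\}$, and let $\ALG'(x)=\E\,c(T',x)$. For every $x$,
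\[
c(T',x)\le T'-1+B\le c(T,y),
\]
because $c(T,y)$ equals either $T-1+B$ or $y\ge2B-1$. So $\ALG'(x)\le\ALG(y)\le\min\{\beta,\gamma\}\,B$ for all $x$. For $x<B$ we also have $\ALG'(x)=\ALG(x)\le\gamma x$. Together, these bounds give $\ALG'(x)\le\gamma\min\{x,s\}$ for all $x$, where $s=\beta B/\gamma$.

The function $u\mapsto\E\min\{X,u\}$ on $[0,\infty)$ is linear between consecutive integers. By~\eqref{eq:geo} it agrees at the integers with the concave function $B(1-q^u)$, so it never exceeds that function. Applying Lemma~\ref{lem:geo} to $T'$ yields
\[
B=\E\,\ALG'(X)\le\gamma\,\E\min\{X,s\}\le\gamma B\,(1-q^s).
\]
Thus $\gamma>1$ and $s\log(1/q)\ge\log\frac{\gamma}{\gamma-1}$. Substituting $s=\beta B/\gamma$ and $1/q=1+1/(B-1)$ finishes the proof.
\end{proof}

\section{Conclusion}

The random season that is hardest for classical ski rental also certifies the entire robustness-consistency trade-off. A long prediction only lowers the cap on the algorithm's cost from $\gamma B$ to $\beta B$. Indeed, setting $\beta=\gamma$ in $1\le\gamma(1-e^{-\beta/\gamma})$ returns the classical bound $\gamma\ge e/(e-1)$.

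The argument uses two features of the problem: the cost on a prefix of the predicted input is at most the cost on the whole input, and some distribution over prefixes makes all algorithms equally good. It would be interesting to find other learning-augmented problems whose trade-offs are determined in this way.

\end{document}
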